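\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LCB}{\mathrm{LCB}}

\begin{document}

\title{A Short Proof and a Sharp Correction of the\\ Logarithmic Regret Bound for Hierarchical Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns HI-LCB and HI-LCB-lite, the offloading policies for Hierarchical Inference (HI) introduced by Chattopadhyay, Sutar, Champati, and Moharir. Their main theorem bounds the regret under adversarial arrivals by an explicit multiple of $\log T$ plus an explicit constant, for every exploration parameter $\alpha>1/2$. We give one short argument for both policies and both cost models, using only Hoeffding's lemma and Ville's inequality. For $\alpha\ge1$, it proves the theorem with all of its stated constants. For $1/2<\alpha<1$, it gives the stated $\log T$ term, but one factor $2\alpha/(2\alpha-1)$ in the additive constant becomes $3(2\alpha-1)^{-5/2}$. We then show that a change is unavoidable: all four parts of the original theorem are false for $\alpha$ sufficiently close to $1/2$, and our factor is optimal up to an absolute constant.
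\end{abstract}

\begin{IEEEkeywords}
Hierarchical Inference, Online Learning, Confidence Bounds, Line-Crossing Inequalities
\end{IEEEkeywords}

\section{Introduction}

In Hierarchical Inference (HI), an end-device classifies each sample with a small Local-ML model. It then either accepts the result or pays to offload the sample to an accurate Remote-ML model. The device learns whether the local answer was right only if it offloads. A few lucky observations can therefore cause a long run of wrong acceptances, during which no correcting data arrive.

Chattopadhyay, Sutar, Champati, and Moharir \cite{source} addressed this problem with two policies built on lower confidence bounds (LCBs), called HI-LCB and HI-LCB-lite. Their main result \cite[Theorem~1]{source} is an explicit $O(\log T)$ regret bound for arbitrary arrival sequences. Its proof treats known and unknown offloading costs separately, through eight lemmas. It also applies Hoeffding's inequality, which concerns a fixed number of observations, to a number of observations that the policy chooses after seeing their values. This leads to our question: \textit{Is there a short and complete proof of this bound, and which constants can it have?}

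\subsection{Our Contributions}

\subsubsection*{A Short Proof}
We compare each sum of estimation errors with straight lines. One line per estimate controls all wrong offloads up to time $T$. The chords of a square root control the wrong acceptances. This takes two lemmas and two counting steps (Appendix~A, Part~1), and it covers all four parts of \cite[Theorem~1]{source} at once. Stochastic arrivals need a few further lines.

\subsubsection*{A Correction}
We do not prove the printed inequality for every $\alpha>1/2$, because it is false in that generality. The situation is as follows.
\begin{itemize}
\item[--] For $\alpha\ge1$, it holds as printed, for every instance and horizon (Theorem~\ref{thm:adv}).
\item[--] For $1/2<\alpha<1$, it holds after one factor in the additive constant is enlarged. The new factor depends only on $\alpha$, and the $\log T$ term is unchanged (Theorem~\ref{thm:adv}).
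\item[--] For $\alpha$ sufficiently close to $1/2$, it fails as printed, and the enlarged factor has the optimal order (Theorem~\ref{thm:lb}). The proof of the upper bound does not use this result.
\end{itemize}

\subsection{Related Work}

Earlier policies for learning in HI use exponential weights and have $O(T^{2/3})$ regret \cite{hilf,hedge}. The model and policies studied here are those of \cite{source}, and we know of no other proof of its main theorem. Saketos et al.\ \cite{defer} obtain logarithmic regret for a related deferral problem with a queue, using a different LCB policy that knows the horizon and the costs.

Our tools are classical. Lemma~\ref{lem:line} is a standard line-crossing inequality; see Blackwell \cite{blackwell} and Howard et al.\ \cite{howard20}. Bounding a count on a single good event follows the textbook analysis of the Upper Confidence Bound (UCB) policy \cite[Theorem~7.1]{ls}. Grouping sample sizes into geometric blocks is known as peeling. Bubeck \cite[Section~2.2]{bubeck}, building on Audibert et al.\ \cite{ams}, used it to analyze UCB for all $\alpha>1/2$. The exponent that we obtain on each block is that of Garivier and Moulines \cite{gm}, and using one line per block is the stitching method of \cite{howard21}. The simplification here lies in how these tools are arranged. We peel only one tail, and we sum over time before summing over blocks, which leaves a geometric series.

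In our counterexample, an early fluctuation freezes an estimate. Salomon et al.\ \cite{salomon} used this mechanism to study UCB with $\alpha<1/2$. The random walk estimate that we need is of a type well known in sequential analysis \cite{siegmund}, and we include a proof.

\section{Setting}

We work in the model of \cite{source}. Logarithms are natural, and a maximum over an empty set of gaps is zero.

\subsection{Inference Task and Cost Model}

In slot $t$, the Local-ML model reports a confidence $\phi(t)$ from a finite set $\Phi=\{\phi_1<\dots<\phi_K\}$. Let $Z_t\in\{0,1\}$ indicate that its inference is correct. Given $\phi(t)$, this happens with probability $f(\phi(t))$, independently of other slots, where $f$ is unknown and non-decreasing. Accepting costs $1-Z_t$ and reveals nothing. Offloading costs $\Gamma_t\in[0,1]$ and reveals $Z_t$ and $\Gamma_t$. The costs $\Gamma_t$ are i.i.d.\ with mean $\gamma$.

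Let $\F_t$ be generated by $\phi(t)$ and everything that occurred before slot $t$. Then
\begin{equation}\label{eq:model}
\E[Z_t\mid\F_t]=f(\phi(t)),\qquad \E[\Gamma_t\mid\F_t]=\gamma.
\end{equation}
There are two cost models. We put $d=2$ if $\gamma$ is unknown, and $d=1$ if the cost is fixed and known. Thus $d$ counts the unknown terms in $f(\phi_i)+\gamma$.

\subsection{Arrival Processes}

Under \textit{adversarial arrivals}, $(\phi(t))_{t\le T}$ is an arbitrary fixed sequence. Under \textit{stochastic arrivals}, $\phi(t)$ equals $\phi_i$ with probability $w_i>0$, independently of the past.

\subsection{Performance Metrics}

Define
\[
\Phi_H=\{\phi_i: f(\phi_i)+\gamma>1\},\qquad \Phi_L=\Phi\setminus\Phi_H,\qquad \Delta_i=|1-f(\phi_i)-\gamma|.
\]
The benchmark is the optimal static threshold policy, which accepts on $\Phi_H$ and offloads on $\Phi_L$. Regret is the expected total cost in excess of the benchmark's. We write $R^A_\pi(T)$ for its maximum over arrival sequences, and $R^S_\pi(T)$ for its value under stochastic arrivals.

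Let $O_i$ and $A_i$ count the samples of confidence $\phi_i$ that are offloaded and accepted, respectively, in slots $1,\dots,T$. By \eqref{eq:model}, disagreeing with the benchmark at $\phi_i$ costs $\Delta_i$ in conditional expectation. Hence the regret equals
\begin{equation}\label{eq:regret}
\sum_{\phi_i\in\Phi_H}\Delta_i\,\E[O_i]+\sum_{\phi_i\in\Phi_L}\Delta_i\,\E[A_i].
\end{equation}

\section{The Policies: HI-LCB and HI-LCB-lite}

We call each sequence of observations that the policies average a \textit{stream}. Stream $i$ records $Z_t$ whenever a sample of confidence $\phi_i$ is offloaded, and has mean $\mu=f(\phi_i)$. If $d=2$, there is also a cost stream, which records $\Gamma_t$ at every offload and has mean $\mu=\gamma$.

For any stream, let $N(t)$ be the number of observations recorded before slot $t$, and let $S(t)$ be their sum minus $\mu N(t)$. The LCB of the stream is its empirical mean minus a radius:
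\begin{equation}\label{eq:lcb}
\ell(t)=\mu+\frac{S(t)}{N(t)}-\sqrt{\frac{\alpha\log t}{N(t)}},
\end{equation}
with $\ell(t)=-\infty$ if $N(t)=0$. A subscript $i$ or $\gamma$ identifies the stream. If $d=1$, we set $\ell_\gamma(t)=\gamma$.

HI-LCB uses $\LCB_i(t)=\max_{j\le i}\ell_j(t)$, and HI-LCB-lite uses $\LCB_i(t)=\ell_i(t)$. Each accepts a sample of confidence $\phi_i$ in slot $t$ if and only if $N_i(t)\ge1$ and $\LCB_i(t)+\ell_\gamma(t)>1$. Our main proof needs only two consequences of this rule, which both policies share:
\begin{itemize}
\item[(P1)] If $\ell_i(t)+\ell_\gamma(t)>1$, the sample is accepted.
\item[(P2)] If the sample is accepted, then $\ell_j(t)+\ell_\gamma(t)>1$ for some $j\le i$.
\end{itemize}

\section{Analytical Results and Discussion}

We state the results here, outline the proofs in Section~\ref{sec:outlines}, and give them in full in Appendix~A. We use the following notation:
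\begin{itemize}
\item[--] $\Delta_L=\max_{\phi_i\in\Phi_L}\Delta_i$,
\item[--] $\displaystyle U_i=\frac{4d^2\alpha\log T}{\Delta_i^2}+\frac{2d\alpha}{2\alpha-1}$ for $\phi_i\in\Phi_H$,
\item[--] $\kappa(\alpha)=2/(2\alpha-1)$ for $\alpha\ge1$, and $\kappa(\alpha)=3(2\alpha-1)^{-5/2}$ for $1/2<\alpha<1$.
\end{itemize}

\begin{theorem}[Adversarial Arrivals]\label{thm:adv}
Let $\pi$ be HI-LCB or HI-LCB-lite, with $\alpha>1/2$. For unknown i.i.d.\ costs ($d=2$) and for a known fixed cost ($d=1$), and for every $T\ge1$,
\begin{equation}\label{eq:main}
R^A_\pi(T)\le\sum_{\phi_i\in\Phi_H}\frac{4d^2\alpha}{\Delta_i}\log T+\frac{2d\alpha}{2\alpha-1}\sum_{\phi_i\in\Phi_H}\Delta_i+\kappa(\alpha)\,(|\Phi_L|+d-1)\,\Delta_L .
\end{equation}
\end{theorem}

Theorem~1 of \cite{source} is exactly \eqref{eq:main} with $2\alpha/(2\alpha-1)$ in place of $\kappa(\alpha)$. Its parts (a) and (b) are the case $d=2$, and its parts (c) and (d) are the case $d=1$. For $\alpha\ge1$ we have $\kappa(\alpha)\le2\alpha/(2\alpha-1)$, so all four parts follow as printed. For smaller $\alpha$, they still hold for all sufficiently large $T$ whenever $\Phi_H\neq\emptyset$ (Remark~\ref{rem:large} in Appendix~A).

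Under stochastic arrivals, HI-LCB also benefits from observations at lower confidence values.

\begin{theorem}[Stochastic Arrivals]\label{thm:stoch}
Let $\alpha>1/2$ and $d\in\{1,2\}$. For both policies, $R^S_\pi(T)$ is at most the right side of \eqref{eq:main}. For HI-LCB, moreover,
\[
R^S_\pi(T)\le\sum_{\phi_i\in\Phi_H}\Delta_i\min_{j\le i,\ \phi_j\in\Phi_H}\Big\{\one\{j\ne i\}+\frac{w_i}{w_j}U_j\Big\}+\kappa(\alpha)\,(|\Phi_L|+d-1)\,\Delta_L .
\]
\end{theorem}

This recovers the $\log T$ coefficients of \cite[Theorem~2]{source}. We do not claim the additive constants given there for HI-LCB. In particular, our bound pays for the compulsory first offload at each confidence value.

The last result shows that the growth of $\kappa(\alpha)$ near $1/2$ is a property of the policies themselves.

\begin{theorem}[Lower Bound on the Additive Constant]\label{thm:lb}
There is an absolute constant $c>0$ with the following property. For every $\alpha\in(1/2,1]$, there are $\Delta\in(0,1/2)$ and $T$ such that, on the instance
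\[
\Phi=\{\phi_1,\phi_2\},\qquad f(\phi_1)=f(\phi_2)=\tfrac12-\Delta,\qquad \Gamma_t\equiv\tfrac12,
\]
both policies satisfy $R^A_\pi(T)\ge c\,(2\alpha-1)^{-5/2}\Delta$, whether or not they know the cost.
\end{theorem}

On this instance $\Phi_H=\emptyset$ and both gaps equal $\Delta$. Each part of \cite[Theorem~1]{source} would therefore give $R^A_\pi(T)\le6\alpha\Delta/(2\alpha-1)$, which contradicts Theorem~\ref{thm:lb} once $2\alpha-1$ is small enough.

\begin{remark}
We do not determine the exact set of $\alpha<1$ for which the printed constants are valid. The counterexample uses a very small gap and a very long horizon. It does not affect the $O(\log T)$ conclusion of \cite{source} or the simulations reported there.
\end{remark}

\section{Proof Outlines}\label{sec:outlines}

\subsection{Proof of Theorem \ref{thm:adv}}
Let $\phi_i\in\Phi_H$. If the error sums of its $d$ streams each stay above one line, offloading at $\phi_i$ stops after about $4d^2\alpha\log T/\Delta_i^2$ observations. A wrong acceptance in $\Phi_L$ requires one of $|\Phi_L|+d-1$ LCBs to exceed its mean, and each LCB does so in at most $\kappa(\alpha)$ slots on average.

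\subsection{Proof of Theorem \ref{thm:stoch}}
Let $j\le i$. After its first offload at $\phi_i$, HI-LCB offloads $\phi_i$ only in slots where it would also offload $\phi_j$. The two values arrive at rates $w_i$ and $w_j$.

\subsection{Proof of Theorem \ref{thm:lb}}
Take $\Delta=0$. With probability at least of order $(\log t)^{3/2}t^{-2\alpha}$, an early fluctuation causes most samples of confidence $\phi_2$ up to slot $t$ to be accepted. Summing over $t$ gives the order $(2\alpha-1)^{-5/2}$. Continuity carries this over to small $\Delta>0$.

\section{Conclusions}

The logarithmic regret of HI-LCB and HI-LCB-lite follows from one line-crossing inequality, applied once to each tail. This proves the main theorem of \cite{source} as printed for $\alpha\ge1$, and with a corrected additive constant for $1/2<\alpha<1$. As $\alpha$ decreases to $1/2$, the worst-case expected number of wrong acceptances grows like $(2\alpha-1)^{-5/2}$, so the correction has the right order.

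\section*{Appendix A}

Throughout, $\eps=2\alpha-1>0$.

\subsection*{1. Proof of Theorem \ref{thm:adv}}

We use two classical facts. \textit{Hoeffding's lemma} \cite{hoeffding}: if $X\in[0,1]$ has mean $\mu$, then $\E[e^{\lambda(X-\mu)}]\le e^{\lambda^2/8}$ for all real $\lambda$. \textit{Ville's inequality} \cite{ville}: a nonnegative supermartingale that starts at $1$ ever reaches $m$ or more with probability at most $1/m$.

\begin{lemma}\label{lem:line}
For every stream, all $x,y>0$, and either choice of sign,
\[
\Pr\big(\pm S(t)\ge x+yN(t)\text{ for some }t\big)\le e^{-8xy}.
\]
\end{lemma}

\begin{proof}
Whether the stream records an observation in slot $t$ is $\F_t$-measurable. By \eqref{eq:model} and Hoeffding's lemma with $\lambda=\pm8y$, the process $\exp\{8y(\pm S(t)-yN(t))\}$ is therefore a supermartingale that starts at $1$. Apply Ville's inequality.
\end{proof}

\begin{lemma}\label{lem:over}
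For every stream, $\sum_{t}\Pr(\ell(t)>\mu)\le\kappa(\alpha)$.
\end{lemma}

\begin{proof}
Let $r>1$ be such that $\beta=8\alpha r/(1+r)^2>1$. Suppose that $\ell(t)>\mu$, and choose $a\in\{1,r,r^2,\dots\}$ with $a\le\sqrt{N(t)}\le ra$. Then $t\ge N(t)+1\ge a^2+1$, and
\[
S(t)>\sqrt{\alpha\log t}\,\sqrt{N(t)}\ge\sqrt{\alpha\log t}\;\frac{ra^2+N(t)}{(1+r)a},
\]
where the last step is $(\sqrt{N(t)}-a)(ra-\sqrt{N(t)})\ge0$. For fixed $a$ and $t$, the right side is a line $x+yN(t)$ with $8xy=\beta\log t$. Lemma~\ref{lem:line} and comparison with an integral give
\begin{equation}\label{eq:geom}
\sum_t\Pr(\ell(t)>\mu)\le\sum_a\sum_{t\ge a^2+1}t^{-\beta}\le\sum_a\frac{a^{-2(\beta-1)}}{\beta-1}=\frac{1}{(\beta-1)(1-r^{-2(\beta-1)})}.
\end{equation}

If $\alpha\ge1$, take $r=2$. Then $\beta-1=16\alpha/9-1\ge7\eps/9\ge7/9$. Since $1-4^{-7/9}>9/14$, the right side of \eqref{eq:geom} is at most $2/\eps$.

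If $\alpha<1$, take $r=1+\sqrt\eps$. Then $\beta-1=\eps-\eps(1+\eps)/(2+\sqrt\eps)^2\ge3\eps/4$ and $\log r\ge\sqrt\eps\log2$, so $v=2(\beta-1)\log r\ge\eps^{3/2}$. Since $1/(1-e^{-v})\le1+1/v\le2\eps^{-3/2}$, the right side of \eqref{eq:geom} is at most $3\eps^{-5/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adv}]
Fix an arrival sequence.

\textit{Wrong offloads.} Let $\phi_i\in\Phi_H$ and $T\ge2$. Put $\delta=\Delta_i/(2d)$ and $u=\alpha\log T/\delta^2$. Consider stream $i$ and, if $d=2$, the cost stream. By Lemma~\ref{lem:line}, except with probability $de^{-2\delta^2u}=dT^{-2\alpha}$, each of these $d$ streams satisfies
\[
S(t)>-\tfrac{\delta}{2}\,(u+N(t))\quad\text{for all }t.
\]
On this event, suppose that $N_i(t)\ge u$ in a slot $t\le T$. Each of the $d$ streams then has $N(t)\ge u$, so \eqref{eq:lcb} gives $\ell(t)>\mu-2\delta$. Hence $\ell_i(t)+\ell_\gamma(t)>f(\phi_i)+\gamma-2d\delta=1$, and (P1) rules out an offload at $\phi_i$. Thus $O_i\le u+1$ on this event, and $O_i\le T$ always. As $T^{1-2\alpha}\le2^{-\eps}\le1/\eps$,
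\begin{equation}\label{eq:H}
\E[O_i]\le u+1+dT^{1-2\alpha}\le u+d(1+1/\eps)=U_i .
\end{equation}
For $T=1$, the bound $\E[O_i]\le U_i$ is trivial.

\textit{Wrong acceptances.} Suppose that a sample of confidence $\phi_i\in\Phi_L$ is accepted in slot $t$, and take $j\le i$ as in (P2). Since $f$ is non-decreasing, $\phi_j\in\Phi_L$, and so
\[
\ell_j(t)+\ell_\gamma(t)>1\ge f(\phi_j)+\gamma .
\]
Therefore $\ell(t)>\mu$ for one of the streams of $\Phi_L$ or, if $d=2$, for the cost stream. By Lemma~\ref{lem:over},
\begin{equation}\label{eq:L}
\sum_{\phi_i\in\Phi_L}\E[A_i]\le(|\Phi_L|+d-1)\,\kappa(\alpha).
\end{equation}
Substituting \eqref{eq:H} and \eqref{eq:L} in \eqref{eq:regret} gives \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:large}
In the first step, one may instead take $u=d^2(\sqrt\alpha+1/\sqrt2)^2\log T/\Delta_i^2$ and $\delta=\sqrt{\log T/(2u)}$. The radius plus $\delta$ is still at most $\Delta_i/d$, and the exceptional probability is $d/T$. Hence $\E[O_i]\le u+1+d$. Since $(\sqrt\alpha+1/\sqrt2)^2<4\alpha$, this saves a positive multiple of $\log T$ whenever $\Phi_H\ne\emptyset$. For each such instance and each $\alpha>1/2$, the inequality printed in \cite{source} therefore holds for all sufficiently large $T$.
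\end{remark}

\subsection*{2. Proof of Theorem \ref{thm:stoch}}

\begin{proof}
The proofs of \eqref{eq:H} and \eqref{eq:L} use the distribution of the samples only through \eqref{eq:model}, so they apply to stochastic arrivals. This gives the first claim.

For HI-LCB, let $p_i(t)=\Pr(\LCB_i(t)+\ell_\gamma(t)\le1)$. This event is independent of $\phi(t)$, and $p_i(t)\le p_j(t)$ for $j\le i$. The event forces an arrival at $\phi_i$ to be offloaded, and it occurs at every offload at $\phi_i$ except possibly the first. Thus, for $j<i$ with $\phi_j\in\Phi_H$,
\[
\E[O_i]\le1+w_i\sum_{t\le T}p_i(t)\le1+w_i\sum_{t\le T}p_j(t)\le1+\frac{w_i}{w_j}\E[O_j]\le1+\frac{w_i}{w_j}U_j .
\]
The case $j=i$ is \eqref{eq:H}. Now use \eqref{eq:regret} and \eqref{eq:L}.
\end{proof}

\subsection*{3. Proof of Theorem \ref{thm:lb}}

Below, $c_0,c_1,\dots$ are positive absolute constants, and $W_n$ is a simple symmetric random walk started at $0$. We use three standard facts.
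\begin{itemize}
\item[--] $\Pr(W_n\ge w)\le e^{-w^2/(2n)}$ for $w\ge0$ \cite{hoeffding}.
\item[--] If $b_n=o(n^{2/3})$, then $\Pr(W_n=w)\sim\sqrt{2/(\pi n)}\,e^{-w^2/(2n)}$ as $n\to\infty$, uniformly over integers $|w|\le b_n$ with the parity of $n$ \cite[Chapter~VII]{feller}.
\item[--] $\limsup_n W_n/\sqrt{2n\log\log n}=1$ almost surely \cite[Chapter~VIII]{feller}.
\end{itemize}

\begin{lemma}\label{lem:walk}
For all sufficiently large $z$,
\[
\Pr\big(W_n>z\sqrt n\text{ for some }n\le e^{z^2/40}\big)\ge c_0z^3e^{-z^2/2}.
\]
\end{lemma}

\begin{proof}
Put $h=48/z^2$, $J=\lfloor z^4/12000\rfloor$, and $n_j=\lceil\exp(z^2/80+3jh)\rceil$ for $1\le j\le J$. For large $z$, we have $n_J\le e^{z^2/40}$ and $n_{j+1}/n_j\ge e^{2h}$. Define
\[
F_j=\big\{z\sqrt{n_j}<W_{n_j}\le(z+1/z)\sqrt{n_j}\big\}.
\]
This interval contains at least $\sqrt{n_j}/(3z)$ integers $w$ with the parity of $n_j$. Each of them satisfies $w^2/(2n_j)\le z^2/2+2$ and $w\le2\sqrt{80n_j\log n_j}$. The local limit theorem above gives $\Pr(F_j)\ge c_1e^{-z^2/2}/z$.

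For $k>j$, let $\rho=\sqrt{n_k/n_j}\ge1+(k-j)h$. On $F_j\cap F_k$,
\[
W_{n_k}-W_{n_j}>\big(z(\rho-1)-1/z\big)\sqrt{n_j}\ge\tfrac12z(\rho-1)\sqrt{n_j}.
\]
This increment has $(\rho^2-1)n_j$ steps and is independent of $F_j$. Since $(\rho-1)/(\rho+1)\ge\frac13\min\{(k-j)h,1\}$,
\[
\Pr(F_k\mid F_j)\le\exp\Big(-\frac{z^2}{8}\cdot\frac{\rho-1}{\rho+1}\Big)\le e^{-2(k-j)}+e^{-z^2/24}.
\]
For large $z$, the sum of these bounds over $j<k\le J$ is at most $1/(e^2-1)+Je^{-z^2/24}\le1/2$. Therefore
\[
\Pr\Big(\bigcup_jF_j\Big)\ge\sum_j\Pr(F_j)-\sum_{j<k}\Pr(F_j\cap F_k)\ge\frac12\sum_j\Pr(F_j)\ge c_0z^3e^{-z^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Let $\phi_1$ arrive in odd slots and $\phi_2$ in even slots, and first take $\Delta=0$. We may draw in advance the fair bits revealed by successive offloads at each confidence value, since this does not change the law of the decisions. Let $W'_n$ and $W_n$ be the number of ones minus the number of zeros among the first $n$ bits of $\phi_1$ and $\phi_2$, respectively. These are independent simple symmetric random walks. Let $M(s)$ be the total number of offloads before slot $s$. In both cost models, for $s\ge2$,
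\begin{equation}\label{eq:cost}
\tfrac12-\sqrt{\alpha\log s/M(s)}\le\ell_\gamma(s)\le\tfrac12 .
\end{equation}

\textit{Step 1: $\phi_1$ keeps supplying cost observations.} Let
\[
G=\{W'_n\le\sqrt{2n\log(n+1)}\text{ for all }n\}.
\]
By the law of the iterated logarithm, there is an integer $q\ge0$ such that, with probability at least $1/2$, we have $W'_n\le q+\sqrt{2n\log(n+1)}$ for all $n$. Prefixing such a path with $q$ downward steps gives a path in $G$. Hence $\Pr(G)\ge2^{-q-1}$, an absolute constant.

On $G$, we have $\ell_1(s)\le1/2$ for all $s$, because $s\ge N_1(s)+1$ and $\alpha>1/2$. By (P2), every sample of confidence $\phi_1$ is offloaded, so $M(s)\ge s/4$ for $s\ge2$.

\textit{Step 2: the estimate at $\phi_2$ freezes.} By (P1) and \eqref{eq:cost}, a sample of confidence $\phi_2$ is accepted in slot $s$ if $n=N_2(s)\ge1$ and
\begin{equation}\label{eq:freeze}
\frac{W_n}{\sqrt n}>\sqrt{4\alpha\log s}\,\Big(1+\sqrt{n/M(s)}\Big).
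\end{equation}
For $t=2^k$, define
\[
z=\sqrt{4\alpha\log t}\,(1+2t^{-1/16}),\qquad E_k=\{W_n>z\sqrt n\text{ for some }n\le t^{1/8}\}.
\]
On $G$, the right side of \eqref{eq:freeze} is at most $z$ whenever $s\le t$ and $n=N_2(s)\le t^{1/8}$. For $s\le t^{1/4}$, this follows from $M(s)\ge n$. For $s>t^{1/4}$, it follows from $n/M(s)\le4t^{-1/8}$.

Consequently, on $G\cap E_k$, the count $N_2$ cannot pass the index $n$ that witnesses $E_k$ during slots $1,\dots,t$. At least $t/4-t^{1/8}$ of the $t/4$ samples of confidence $\phi_2$ in $(t/2,t]$ are then accepted.

\textit{Step 3: summing over time.} There is an absolute integer $k_0\ge2$ such that, for all $k\ge k_0$ and $\alpha\in(1/2,1]$, Lemma~\ref{lem:walk} applies to $z$, and
\[
k\le z^2\le4\alpha\log t+2\le5\log t,\qquad t^{1/8}\le t/8 .
\]
In particular $e^{z^2/40}\le t^{1/8}$, so $\Pr(E_k)\ge c_2k^{3/2}2^{-2\alpha k}$. Put $m=\lceil k_0/\eps\rceil$ and $T=2^{2m}$. The intervals $(2^{k-1},2^k]$ are disjoint, $G$ is independent of $E_k$, and $\eps k\le2(k_0+1)$ for $k\le2m$. Hence
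\[
\E[A_2]\ge\sum_{k=m}^{2m}\frac{2^k}{8}\Pr(G)\Pr(E_k)\ge c_3\sum_{k=m}^{2m}k^{3/2}2^{-\eps k}\ge c_4\,\eps^{-5/2}.
\]

\textit{Step 4: a positive gap.} Keep $T$ and the arrival sequence fixed. For each policy and cost model, $A_2$ is a function of $Z_1,\dots,Z_T$ that does not involve $\Delta$. Thus $\E[A_2]$ is a polynomial in $\Delta$. For some $\Delta\in(0,1/2)$, it is therefore still at least $\frac12c_4\eps^{-5/2}$ in all four cases. By \eqref{eq:regret}, $R^A_\pi(T)\ge\Delta\,\E[A_2]\ge\frac12c_4\,\eps^{-5/2}\Delta$.
\end{proof}

\end{document}
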